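# How Large Must the Encoder Be? Size, Stability and Latent Dimension in Auto-Encoder-Based Model Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximation theory of auto-encoder-based operator learning gives the encoder about $\varepsilon^{-d}$ parameters, where $\varepsilon$ is the accuracy and the inputs form a bi-Lipschitz $d$-dimensional cube in $\mathbb R^D$. We determine how many parameters are needed, in terms of the latent dimension $k$ and the product $\Lambda$ of the Lipschitz constants of the encoder and decoder. For uniform error, up to logarithmic factors and the cost of reading the input, the answer is $\varepsilon^{-d}D/\Lambda^2$ when $\Lambda\le\sqrt D$, and $\varepsilon^{-d}(\sqrt D/\Lambda)^{(k-2d)_+}$ when $\Lambda\ge\sqrt D$. Thus extra latent coordinates save nothing until $k=2d$, and each further coordinate saves a factor $\Lambda/\sqrt D$. For $L^p$ error and $k\ge2d$, the last exponent increases by exactly $d(k-d)/p$. The small encoders serve every Lipschitz operator, and the network that follows them keeps its usual size up to logarithms.

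## 1 Introduction

Operator learning replaces an expensive solver by a network acting on discretized functions. The number $D$ of grid points is large, but the inputs often depend on a small number $d$ of parameters. Model reduction exploits this by applying an encoder $E:\mathbb R^D\to\mathbb R^k$ and predicting the output from the latent vector.

Liu, Dahal, Lai and Liao [1] analyze such a scheme, called AENet, for inputs with a bi-Lipschitz parametrization by a $d$-dimensional cube. Their encoder approximates the inverse of the parametrization. It has $k=d$ outputs and $O(\varepsilon^{-d})$ parameters, with a constant polynomial in $D$, so it is about as large as the network that represents the operator. Their experiments have $d=2$ and let $k$ range from 1 to 100, but their theory does not say what the additional coordinates gain.

Linear encoders lie at the other extreme. A generic linear map is injective on a $d$-dimensional set once $k>2d$ [2], and its inverse is Hölder of every order below $1-2d/k$ [3]. For $k>d$, generic measurements at resolution $t$ confuse a fraction of the inputs that is at most about $t^{k-d}$ [4]. Experiments also suggest that a linear encoder often suffices [5].

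An injective encoder can nevertheless be badly conditioned. This matters when a test input is interpolated from another grid, since the interpolation error passes through the whole network [1, Remarks 1 and 2]. Stable encoder–decoder pairs are constructed in [6], with a latent dimension that grows as $\varepsilon\to0$. We ask a different question:

*For a given latent dimension and a given level of stability, how small can the encoder be?*

### Summary of our main results

Let the encoder be 1-Lipschitz and the decoder $\Lambda$-Lipschitz, and measure the error in $L^p$, where $1\le p\le\infty$. Put

$$
\lambda=\frac{\Lambda}{\sqrt D},\qquad \theta=(k-2d)_++\frac{d(k-d)}p,\qquad
H=\begin{cases}\varepsilon^{-d}\lambda^{-2},&\lambda\le1,\\ \varepsilon^{-d}\lambda^{-\theta},&\lambda>1.\end{cases}\tag{1}
$$

Consider ReLU networks of logarithmic depth with polynomially bounded weights. For $D\le\varepsilon^{-d}$, Theorems 1 and 2 show that the least encoder size is $D+H$, up to logarithmic factors. This holds for all $k\ge d$ when $p=\infty$ or $\lambda\le1$, and for all $k\ge2d$ otherwise.

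**A threshold at $k=2d+1$:** For uniform error and $k\le2d$, about $\varepsilon^{-d}$ parameters are necessary even without a stability requirement. The encoder of [1] therefore has optimal dependence on $\varepsilon$, even among encoders with twice as many outputs.

**The exchange rate above the threshold:** For $k>2d$, the encoder shrinks at the rate $\lambda^{-\theta}$. For fixed $D$ and uniform error, its size becomes polylogarithmic at $\Lambda\approx\varepsilon^{-d/(k-2d)}$ and not earlier. The Hölder estimate of [3], which applies to more general sets, gives the square of this value.

**Dependence on the grid:** If $\Lambda$ is to stay bounded as the grid is refined, about $D\varepsilon^{-d}$ parameters are necessary and sufficient.

The closest earlier result is the law of robustness of Bubeck and Sellke [7]: fitting $n$ noisy labels with Lipschitz constant $\Lambda$ takes about $nD/\Lambda^2$ parameters. The first line of (1) is the analogue with $n=\varepsilon^{-d}$, and both of our bounds in that range adapt their arguments. The main new content is the second line, where concentration of measure alone gives no lower bound.

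In that range we use the van Kampen–Flores theorem. Topology has been used to rule out auto-encoders for a given set [8], and Matoušek [9] used this particular theorem to bound the distortion of finite metric spaces. Here every input set is a cube and embeds in $\mathbb R^d$. Topology instead limits how many cubes one encoder can serve. The matching construction uses the Lovász local lemma, as do the embeddings of doubling spaces in [10].

### Organization

Section 2 contains preliminaries and Section 3 formulates the problem. The main results are stated in Section 4 and proved in Section 5. Section 6 discusses what remains open. Auxiliary lemmas are proved in the Appendix.

## 2 Preliminaries and discretization of functions

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm. A map is *$b$-bi-Lipschitz* if it changes distances by factors in $[1/b,b]$. A *$\varrho$-net* of a set is a maximal subset with pairwise distances greater than $\varrho$.

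The positive constants $C,c$ may change from line to line. They depend only on $d,k,p$ and the constant $B$ of Setting 1, and never on $D,\Lambda,\varepsilon$. We set $\ell=\log(D\Lambda/\varepsilon)$.

### 2.2 Preliminaries

A *network* is a feedforward ReLU network, and its *size* is its number of nonzero weights and biases. For $L,K,\kappa\ge1$, the class $\mathcal F(L,K,\kappa)$ consists of the networks $\mathbb R^D\to\mathbb R^k$ with depth at most $L$, size at most $K$ and parameters in $[-\kappa,\kappa]$.

Sizes add under composition, up to a constant factor. Carrying a number through one layer costs $O(1)$. The minimum of $n$ numbers takes size $O(n)$ and depth $O(\log 2n)$.

We use three known theorems.

- **Kirszbraun's theorem.** A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.
- **The local lemma** [11]. Suppose each of finitely many events has probability at most $q$ and is mutually independent of all but $n$ of the others. If $eq(n+1)\le1$, then with positive probability none occurs.
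- **The sharpened van Kampen–Flores theorem** [12, Theorem 6.6]. Let $\Delta$ be the simplex with $k+3$ vertices, and let $h:\Delta\to\mathbb R^k$ be continuous. Then $\Delta$ has disjoint faces of dimensions $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$ whose images intersect.

### 2.3 Function spaces and discretization

In [1], a function is represented by its values at $D$ grid points, with a quadrature norm having weights $\omega_i$. Multiplying the $i$th value by $\sqrt{\omega_i}$ makes this norm Euclidean, and we work in these coordinates.

Conversely, every subset of $\mathbb R^D$ is the isometric discretization of a set of smooth functions. To see this, expand in orthonormal smooth bumps with disjoint supports, the $i$th of which equals $\omega_i^{-1/2}$ at the $i$th grid point. The derivatives of these bumps depend on the grid.

## 3 Stable nonlinear model reduction

**Setting 1.** The input set is $\mathcal M=g([0,1]^d)\subset\mathbb R^D$, where $g$ is $B$-bi-Lipschitz and $|g|\le B$. We write $f=g^{-1}$, and $\gamma$ is a Borel probability measure on $\mathcal M$. For $p<\infty$, $\|\cdot\|_p$ is the $L^p(\gamma)$ norm. For $p=\infty$, it is the supremum over $\mathcal M$.

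Up to normalization, this is the model of [1, Assumption 2 and Lemma 1].

**Definition 1.** A map $E:\mathbb R^D\to\mathbb R^k$ is an *$(\varepsilon,\Lambda)$-encoder* for $(\mathcal M,\gamma)$ if $\operatorname{Lip}(E)\le1$ and some $G:\mathbb R^k\to\mathbb R^D$ satisfies

$$\operatorname{Lip}(G)\le\Lambda,\qquad\|G\circ E-\mathrm{id}\|_p\le\varepsilon .$$

The encoder need not approximate $f$, and the decoder $G$ need not be a network.

**Assumption 1.** We have $k\ge d$, and at least one of the following holds: $p=\infty$, $k\ge2d$, or $\Lambda\le\sqrt D$.

## 4 Main results on the size of the encoder

### 4.1 Approximation by small encoders

**Theorem 1.** *In Setting 1 and under Assumption 1, let $\varepsilon\in(0,1/3)$ and $\Lambda\ge C$. There is a 1-Lipschitz network*

$$E\in\mathcal F\big(C\ell,\ C\ell^C(D+H),\ e^{C\ell}\big)$$

*with the following property. For every $D_2$ and every 1-Lipschitz $\Phi:\mathcal M\to\mathbb R^{D_2}$, there is a network $\Gamma$ of depth at most $C\ell$ and size at most $C(D_2+\ell^C)\varepsilon^{-d}$ such that*

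$$\operatorname{Lip}(\Gamma)\le\Lambda,\qquad\|\Gamma\circ E-\Phi\|_p\le\varepsilon .$$

*In particular, taking $\Phi=\mathrm{id}$ shows that $E$ is an $(\varepsilon,\Lambda)$-encoder.*

Up to logarithms, $\Gamma$ has the same size as the corresponding network in [1, Theorem 1(ii)]. Any perturbation of the input, including one that leaves $\mathcal M$, is amplified by at most $\Lambda$.

### 4.2 Optimality

**Theorem 2.** *Under Assumption 1, let $B\ge B_0(d,k)$, $D\ge k+3d+4$, $\Lambda\ge1$ and $0<\varepsilon\le c$. Suppose that $\mathcal F(L,K,\kappa)$ contains an $(\varepsilon,\Lambda)$-encoder for every $g$ in Setting 1, with $\gamma$ the image of Lebesgue measure under $g$. Then*

$$KL\log\frac{\kappa KD\Lambda}{\varepsilon}\ \ge\ \frac{cH}{\log^{\theta/2}(2+\lambda)}\tag{2}$$

*and*

$$K\ge c\min\{D,\varepsilon^{-d}\}.\tag{3}$$

**Corollary 1.** *Let $p=\infty$ and $d\le k\le2d$, and fix $B,D$ as in Theorem 2. Consider encoders and decoders of depth $O(\log(1/\varepsilon))$ whose sizes and weights are polynomial in $1/\varepsilon$. No Lipschitz bound is imposed. To reconstruct every $\mathcal M$ in Setting 1 to accuracy $\varepsilon$, the encoder size must be $\Omega(\varepsilon^{-d}/\log^3(1/\varepsilon))$.*

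## 5 Proof of main results

### 5.1 Proof of Theorem 1

The encoder stores $f$ only down to a scale $r$, which can be much larger than $\varepsilon$. Below that scale it uses one random matrix per cell. We need three standard building blocks.

**Lemma 1.**

*(a) There is a 2-Lipschitz network $\nu:\mathbb R^m\to\mathbb R$ with $|x|\le\nu(x)\le2|x|$. It has depth $O(\log2m)$, size $O(m\log2m)$ and weights $O(1)$.*

*(b) Let $Y\subset\mathbb R^D$ have $n$ points, and let $m\ge C\log^2(2nD)$. There is a linear map $S:\mathbb R^D\to\mathbb R^m$ that is 2-bi-Lipschitz on $Y$ and has $\|S\|\le\max\{1,2\sqrt{D/m}\}$. It is computed with depth $O(\log2D)$, size $O(D\log2D)$ and weights $O(\sqrt D)$.*

*(c) Let $w:[0,1]^d\to\mathbb R^{D_2}$ be $B$-Lipschitz, and let $n\ge1$ be an integer. There is a $B\sqrt d$-Lipschitz network $W$ on $\mathbb R^d$, of depth $C$ and size $CD_2n^d$, with $|W-w|\le B\sqrt d/n$ on the cube.*

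The main step concerns finite sets. Put $\beta=2B$.

**Proposition 1.** *Let $X\subset\mathbb R^m$ be finite, with a probability measure $\gamma$. Let $f:X\to[0,1]^d$ be $\beta$-bi-Lipschitz, and let $r\in(0,1]$.*

*(i) There is a $C$-Lipschitz network $F:\mathbb R^m\to\mathbb R^d$ of size $Cr^{-d}m\log2m$ with $|F-f|\le r/(8\beta)$ on $X$.*

*(ii) Let $k\ge2d$, let $J\ge0$ be an integer, and put*

$$\eta=2^{-J}/(4\beta),\qquad\delta=r\eta^{\theta/d},\qquad\mu=m^{3k/2}.$$

*There are a $C$-Lipschitz network $E_0:\mathbb R^m\to\mathbb R^k$ of size $Cr^{-d}m\log2m$ and a $(C/\eta)$-Lipschitz network $R:\mathbb R^k\to\mathbb R^d$ of size $C\mu\delta^{-d}\log^2(1/\eta)$ such that, on $X$,*

$$\|R\circ E_0-f\|_p\le C\mu^2\delta .$$

*Proof.* Applying $f$ and comparing volumes gives the following *packing bound*. For $\varrho\le\varrho'$, a $\varrho$-separated subset of $X$ of diameter at most $\varrho'$ has at most $C(\varrho'/\varrho)^d$ points.

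For (i), take a $\varrho$-net $N$ of $X$ with $\varrho=r/(24\beta^2\sqrt d)$, and define

$$F_i(x)=\min_{v\in N}\{f_i(v)+\beta\nu(x-v)\}.$$

On $X$ we have $0\le F_i-f_i\le3\beta\varrho$, which proves (i). We turn to (ii).

**• The random encoder.** Let $\{x_a\}$ be an $r$-net of $X$. Partition $X$ into cells $X_a$ by assigning each point to a nearest net point. Define $\phi:\mathbb R^m\to\mathbb R^m$ by

$$\chi(x)=(9-\nu(x))_+,\qquad\phi_i(x)=\max\{-\chi(x),\min\{x_i,\chi(x)\}\}.$$

Then $\phi(x)=x$ for $|x|\le3$ and $\phi(x)=0$ for $|x|\ge9$. Also $|\phi|\le9$ and $\operatorname{Lip}(\phi)\le2\sqrt m$.

Let $A_a$ be $k\times m$ matrices whose entries are all independent and uniform on $[-1,1]$. Set

$$E_0(x)=(F(x),0)+\frac{\alpha r}{m}\sum_aA_a\,\phi\Big(\frac{x-x_a}{r}\Big).$$

This network has the stated size. By the packing bound, at most $C$ summands are nonzero near any point of $\mathbb R^m$. Since $\|A_a\|\le\sqrt{km}$, a small constant $\alpha$ ensures that, for every realization, $\operatorname{Lip}(E_0)\le C$ and the random term is at most $r/(8\beta)$. Consequently

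$$|E_0(u)-E_0(v)|\ge\frac{|u-v|}{2\beta}\qquad(u,v\in X,\ |u-v|\ge r).\tag{4}$$

If $u\ne v$ both lie within $3r$ of $x_a$, then $E_0(u)-E_0(v)$ equals $(\alpha/m)A_a(u-v)$ plus a term independent of $A_a$. Some coordinate of $u-v$ has modulus at least $|u-v|/\sqrt m$. Conditioning on everything except the corresponding column of $A_a$ gives

$$\mathbb P\big(|E_0(u)-E_0(v)|\le t|u-v|\big)\le C\mu t^k\qquad(t>0).\tag{5}$$

**• The probability of confusion.** Let $0<s\le r$ and $0<t\le1$. Call $u\in X$ *$(s,t)$-confused* if some $v\in X$ satisfies $s/2<|u-v|\le s$ and $|E_0(u)-E_0(v)|\le ts$. We claim that

$$
\begin{aligned}
\mathbb P(u\text{ is }(s,t)\text{-confused})&\le C\mu\,t^{k-d},\\
\mathbb P(\text{some }u\in X_a\text{ is }(s,t)\text{-confused})&\le C\mu\,(r/s)^dt^{k-2d}.
\end{aligned}\tag{6}
$$

Indeed, let $u\in X_a$ be confused with $v$. Move them to nearest points $u',v'$ of a fixed $(ts/8)$-net of $X$. Both new points lie within $3r$ of $x_a$, and

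$$s/4\le|u'-v'|\le2s,\qquad|E_0(u')-E_0(v')|\le Ct|u'-v'|.$$

For each $u'$ there are at most $Ct^{-d}$ choices of $v'$. As $u$ ranges over $X_a$, there are at most $C(r/(ts))^d$ choices of $u'$. Now (6) follows from (5) and a union bound.

**• Choosing a realization.** Define

$$\rho(u)=\max\{|u-v|:\ v\in X,\ |E_0(u)-E_0(v)|\le\eta|u-v|\}.$$

The choice $v=u$ is allowed, and (4) gives $\rho(u)<r$. If $s=2^{-i}r$ and $s/2<\rho(u)\le s$, then $u$ is $(s,\eta)$-confused.

For $0\le j\le J$, put $t_j=2^{-j}/(4\beta)$ and fix a $(t_j\delta)$-net $N_j$ of $X$. For $j<J$ and $v\in N_j$, call the pair $(v,j)$ *unsafe* if some $w\in X$ satisfies

$$|w-v|>\delta,\qquad|E_0(w)-E_0(v)|\le t_j|w-v|.$$

All other pairs, including all those with $j=J$, are *safe*. If $(v,j)$ is unsafe, then by (4) the point $v$ is $(2^{-i}r,t_j)$-confused for some $i\ge0$ with $2^{-i}r>\delta$. There are at most $C\log(1/\eta)$ such values of $i$.

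Let $\tau=r\eta^{(k-2d)/d}$, so that $\delta=\tau\eta^{(k-d)/p}$. For $T\ge1$, consider three events for each cell:

1. $\max_{X_a}\rho>T\tau$.
2. If $p<\infty$: $\int_{X_a}\rho^p\,\mathbf 1_{\{\rho\le T\tau\}}\,d\gamma>T^{p+1}\delta^p\gamma(X_a)$.
3. More than $T(r/\delta)^d\log^2(1/\eta)$ pairs $(v,j)$ with $v\in X_a$ are unsafe.

Each has probability at most $C\mu/T$. For the first, sum the second bound in (6) over the dyadic scales $s>T\tau$, obtaining $C\mu T^{-d}$. For the second, use Markov's inequality and

$$\mathbb E\big[\rho(u)^p\mathbf 1_{\{\rho(u)\le T\tau\}}\big]\le C\mu\eta^{k-d}\sum_{s=2^{-i}r<2T\tau}s^p\le C\mu T^p\delta^p .$$

For the third, use Markov's inequality again. Since $k\ge2d$, the expected count is at most

$$\sum_{j<J}C\Big(\frac r{t_j\delta}\Big)^d\mu\,t_j^{k-d}\log\frac1\eta\le C\mu\Big(\frac r\delta\Big)^d\log^2\frac1\eta .$$

By (4), these events are determined by the values of $E_0$ within $2r$ of $x_a$. They therefore involve only the matrices $A_b$ with $|x_b-x_a|\le11r$. By the packing bound, their union is mutually independent of the corresponding unions for all but $C$ other cells.

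Take $T=C\mu$ with a sufficiently large constant. The local lemma gives a realization in which none of the events occurs. For this realization,

$$\|\rho\|_p\le T^2\delta,\qquad\#\{\text{unsafe pairs}\}\le CT\delta^{-d}\log^2(1/\eta).\tag{7}$$

**• Recovering $f$.** Let $\mathcal A$ consist of the safe pairs $(v,j)$ for which either $j=0$, or $|v-v'|\le3t_j\delta$ for some unsafe pair $(v',j-1)$. The packing bound and (7) give $\#\mathcal A\le C\mu\delta^{-d}\log^2(1/\eta)$. Define

$$R_i(z)=\min_{(v,j)\in\mathcal A}\Big\{f_i(v)+\frac\beta{t_j}\sum_{l=1}^k\big|z_l-E_0(v)_l\big|\Big\}.$$

This network has the stated size and Lipschitz constant. We evaluate it at $z=E_0(u)$ for $u\in X$.

For every $(v,j)\in\mathcal A$, either $|u-v|\le\max\{\delta,\rho(u)\}$ or $|E_0(u)-E_0(v)|>t_j|u-v|$. This follows from safety if $j<J$, and from the definition of $\rho$ if $j=J$. In both alternatives, the corresponding term of the minimum is at least $f_i(u)-\beta\max\{\delta,\rho(u)\}$.

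For the upper bound, let $v_j\in N_j$ be nearest to $u$, and take the first $j$ for which $(v_j,j)$ is safe. If $j>0$, then $|v_j-v_{j-1}|\le3t_j\delta$. Hence $(v_j,j)\in\mathcal A$. Since $|u-v_j|\le t_j\delta$, its term is at most $f_i(u)+C\delta$.

Thus $|R(E_0(u))-f(u)|\le C(\delta+\rho(u))$, and (7) completes the proof. ∎

*Proof of Theorem 1.* Put $\Lambda_0=\Lambda/(B\sqrt d)$ and $\varepsilon_0=\varepsilon/(2B\sqrt d)$. It suffices to construct $E$, together with a network $R$ of depth $C\ell$ and size $C\ell^C\varepsilon^{-d}$, such that

$$\operatorname{Lip}(E)\operatorname{Lip}(R)\le\Lambda_0,\qquad\|R\circ E-f\|_p\le\varepsilon_0 .\tag{8}$$

Indeed, we then rescale the latent space to make $E$ 1-Lipschitz and take $\Gamma=W\circ R$. Here $W$ comes from Lemma 1(c), with $w=\Phi\circ g$ and $n=\lceil1/\varepsilon_0\rceil$.

Let $Y$ be a net of $\mathcal M$ at scale $\varepsilon_0/(2\Lambda_0+2B)$, so that $\log\#Y\le C\ell$. Move $\gamma$ to $Y$ by a measurable nearest-point map. The first condition in (8) makes $R\circ E-f$ Lipschitz with constant $\Lambda_0+B$. It is therefore enough to obtain error $\varepsilon_0/2$ on $Y$.

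Take $S$ from Lemma 1(b), with $m$ specified below, and transfer $f$ and $\gamma$ to $X=S(Y)$. Proposition 1 applies to $X$. The constant $C_1\ge1$ separating the next two cases is fixed in the second.

**• The case $\theta=0$ or $\lambda\le C_1$.** Take $m=\lceil C_2(\ell^2+\lambda^{-2})\rceil$ and $r=\varepsilon_0$. Let $E=(F\circ S,0)$, and let $R$ be the projection onto the first $d$ coordinates. Since $\|S\|\le\max\{1,2\Lambda/\sqrt{C_2}\}$, condition (8) holds when $C_2$ and $\Lambda$ are sufficiently large. The size of $E$ is at most

$$C\ell(D+\varepsilon^{-d}m)\le C\ell^3(D+H).$$

**• The case $\theta>0$ and $\lambda>C_1$.** Assumption 1 now forces $k\ge2d$. Take $m=\lceil C_2\ell^2\rceil$, so that $\|S\|\le\sqrt D$ and $\mu\le C\ell^C$.

Put $\delta=c\varepsilon/\mu^2$. Choose $c$ so small that the error in Proposition 1(ii) is at most $\varepsilon_0/2$ and $\delta(4\beta)^{\theta/d}\le1$. With $E=E_0\circ S$, the first condition in (8) holds whenever $\eta\ge C_3/\lambda$, for a suitable $C_3\ge1$. Choose the largest $J$ for which

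$$\eta\ge C_3/\lambda\qquad\text{and}\qquad r:=\delta\eta^{-\theta/d}\le1 .$$

The value $J=0$ qualifies if we set $C_1=4\beta C_3$. By maximality, either $\eta<2C_3/\lambda$ or $r>2^{-\theta/d}$. Hence

$$r^{-d}=\delta^{-d}\eta^\theta\le C(1+\mu^{2d}H),$$

which gives the required size of $E$. The bound on the size of $R$ follows from $\log(1/\eta)\le\ell$.

In both cases, each minimum has at most $e^{C\ell}$ terms, so all depths are at most $C\ell$. The points of $X$ have norm at most $2B\sqrt D$, and $1/r\le e^{C\ell}$. The displayed constructions thus give weights bounded by $e^{C\ell}$ for $E$. ∎

### 5.2 Proof of Theorem 2

We construct a random input set that any fixed encoder serves with exponentially small probability. Write

$$Q_1=[\tfrac15,\tfrac25]^d,\qquad Q_2=[\tfrac35,\tfrac45]^d,\qquad D'=D-2d .$$

The first lemma allows two pieces of the input set to be prescribed in each cell of a grid.

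**Lemma 2.** *Let $n\ge1$ be an integer and $s=1/n$. For each $a\in\{0,\dots,n-1\}^d$, let $P_a:Q_1\cup Q_2\to\mathbb R^{D'}$ be $b$-bi-Lipschitz with $|P_a|\le b$. There is a map $g$ as in Setting 1, with $B$ depending only on $b$ and $d$, such that*

$$g(s(a+z))=s\,(a,P_a(z),0)\in\mathbb R^d\times\mathbb R^{D'}\times\mathbb R^d\qquad(z\in Q_1\cup Q_2).$$

The second says that a Lipschitz map contracts a random low-dimensional sphere by about $\sqrt{D'}$.

**Lemma 3.** *Let $D'\ge k+4$, let $h:\mathbb R^{D'}\to\mathbb R^k$ be 1-Lipschitz, and let $U:\mathbb R^{k+4}\to\mathbb R^{D'}$ be a uniformly distributed linear isometry. If $V$ is a subset of the unit sphere of $\mathbb R^{k+4}$ with diameter at most $t$, then*

$$\mathbb P\Big(\operatorname{diam}h(UV)>\frac{Ct(1+x)}{\sqrt{D'}}\Big)\le e^{-x^2}\qquad(x\ge0).$$

The third is the usual entropy bound for networks.

**Lemma 4.** *Let $0<\zeta\le1/3$. Suppose that $\mathcal E\subset\mathcal F(L,K,\kappa)$ is $\zeta$-separated in the supremum norm on $\{|x|\le B\}$. Then $\log\#\mathcal E\le CKL\log(\kappa KD/\zeta)$.*

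*Proof of (2).* Write $H_-=H/\log^{\theta/2}(2+\lambda)$. If $k<2d$, append zero outputs to the encoders to make $k=2d$. Under Assumption 1, this changes $H_-$ by at most a constant factor. We may thus assume that $k\ge2d$, and we still have $D'\ge k+4$ and $D'\ge cD$.

**• Sheets.** Let $\Delta\subset\mathbb R^{k+3}$ be the convex hull of the standard basis, and fix $t\in(0,1/2]$. Consider a face $\sigma$ of dimension $q\in\{\lceil k/2\rceil,\lfloor k/2\rfloor\}$, so that $q\ge d$. Identify its affine hull isometrically with $\mathbb R^q$, with the barycenter at the origin. Then $\sigma\subset[-1,1]^q$.

The *sheets* of $\sigma$ are the cubes $[-2,2]^d\times\{w\}$, where $w$ runs over a fixed $t$-net of $[-1,1]^{q-d}$. If $q=d$, there is one sheet.

Let $\Omega$ be the set of pairs $(\Sigma_1,\Sigma_2)$ of sheets belonging to disjoint faces of dimensions $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$. Then

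$$\#\Omega\le Ct^{-(k-2d)}.\tag{9}$$

The sum of the coordinates belonging to the first face equals 1 on $\Sigma_1$ and 0 on $\Sigma_2$. Hence the two sheets are at distance at least $(k+3)^{-1/2}$.

The simplex and all sheets lie in the ball $\mathbb B$ of radius $3\sqrt k$ about the origin. Map this ball into the unit sphere of $\mathbb R^{k+4}$ by

$$\hat y=\big(y,\sqrt{36k-|y|^2}\big)/(6\sqrt k).$$

This map is 1-Lipschitz and has a $6\sqrt k$-Lipschitz inverse. The images of paired sheets are therefore at distance at least $c_1=(6\sqrt{k(k+3)})^{-1}$.

**• The random input set.** For each cell $a$, choose a uniform pair in $\Omega$ and a uniform isometry $U_a$, with all choices independent. Define $P_a$ on $Q_i$ as a similarity onto $\Sigma_i$, followed by $y\mapsto U_a\hat y$.

These maps satisfy the hypothesis of Lemma 2 with $b$ depending only on $d$ and $k$. We obtain a random $g$ in Setting 1, provided that $B\ge B_0(d,k)$. A subset $V$ of a chosen sheet has a copy in $\mathcal M$ of $\gamma$-measure $(s/20)^d\operatorname{vol}_d(V)$.

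Fix a 1-Lipschitz map $E$, and put

$$h_a(y)=s^{-1}E(sa,\,sU_a\hat y,\,0),\qquad y\in\mathbb B .$$

Lemma 3 applies to the 1-Lipschitz map $x\mapsto s^{-1}E(sa,sx,0)$. Suppose that subsets $V_i\subset\Sigma_i$ of the sheets chosen in cell $a$ satisfy

$$|h_a(y_1)-h_a(y_2)|\le\frac{c_1}{2\Lambda}\qquad\text{for all }y_1\in V_1,\ y_2\in V_2.\tag{10}$$

The corresponding inputs are at least $c_1s$ apart. Under any $\Lambda$-Lipschitz decoder, their reconstructions are at most $c_1s/2$ apart. Hence the reconstruction error is at least $c_1s/4$ on the whole copy of $V_1$, or on the whole copy of $V_2$.

We will choose $t$ and $n$, independently of $E$, so that

$$\mathbb P\big(E\text{ is a }(2\varepsilon,\Lambda)\text{-encoder}\big)\le e^{-cH_-}.\tag{11}$$

**• The case $\lambda\le c_0$.** Here $c_0$ is a small constant. Take $t=1/2$, and apply Lemma 3 to the whole sphere with $x=c/\lambda$. In each cell, (10) holds with $V_i=\Sigma_i$, except with probability $e^{-c/\lambda^2}$.

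If $c_0$ is small enough, the probability that at least half of the cells are exceptional is at most

$$2^{n^d}\exp\big(-cn^d/(2\lambda^2)\big)\le\exp(-c'n^d/\lambda^2).$$

Otherwise every $\Lambda$-Lipschitz decoder has error at least $cs$ in $\|\cdot\|_p$. Taking $n=\lfloor c/\varepsilon\rfloor\ge1$ with a small constant gives (11).

**• The case $\lambda>c_0$.** Take

$$t=\frac{c_2}{\lambda\sqrt{\log(2+\lambda)}},$$

where $c_2$ is a small constant. Cover $\mathbb B$ by $Ct^{-(k+3)}$ balls of radius $t$. Triple their radii, intersect with $\mathbb B$, and apply Lemma 3 to the images on the sphere with $x=C\sqrt{\log(1/t)}$. With probability at least $1/2$ over $U_a$,

$$|h_a(y)-h_a(y')|\le Ct\sqrt{\frac{\log(1/t)}D}\le\frac{c_1}{4\Lambda}\qquad(y,y'\in\mathbb B,\ |y-y'|\le2t).\tag{12}$$

The last inequality holds for small $c_2$, because $\log(1/t)\le\log(1/c_2)+2\log(2+\lambda)$.

Fix such a $U_a$. The van Kampen–Flores theorem gives points $y_1,y_2$ in disjoint faces of the two prescribed dimensions, with $h_a(y_1)=h_a(y_2)$. Each $y_i$ is within $t$ of a point in the central part $[-1,1]^d\times\{w\}$ of a sheet of its face. Let $V_i$ be the $d$-dimensional disc of radius $t$ about that point in that sheet. By (12), these discs satisfy (10).

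The pair chosen in cell $a$ is independent of $U_a$, so it equals this particular pair with probability $1/\#\Omega$. By (9), the cell therefore contains two discs of radius $t$ satisfying (10) with probability at least $\pi_0=ct^{k-2d}$.

The cells are independent. By Chernoff's bound, at least $n^d\pi_0/2$ of them contain such discs, except with probability $\exp(-n^d\pi_0/8)$. In that event, every $\Lambda$-Lipschitz decoder has error at least $c_1s/4$ on a set of measure at least

$$c\,n^dt^{k-2d}(st)^d=c\,t^{k-d}.$$

Its error in $\|\cdot\|_p$ is thus at least $cs\,t^{(k-d)/p}$.

Choose $n=\lfloor ct^{(k-d)/p}/\varepsilon\rfloor$, with a constant small enough that this error exceeds $2\varepsilon$. If $n\ge1$, then

$$n^d\pi_0\ge c\,\varepsilon^{-d}t^\theta\ge cH_-,$$

which proves (11). If $n=0$, then $H_-\le C\varepsilon^{-d}t^\theta\le C$, and (2) holds trivially.

**• Counting encoders.** Let $\mathcal E$ be an $(\varepsilon/\Lambda)$-net of the 1-Lipschitz members of $\mathcal F(L,K,\kappa)$, in the norm of Lemma 4. Replacing an encoder by a nearest member of $\mathcal E$ increases the reconstruction error by at most $\varepsilon$. So $\mathcal E$ contains a $(2\varepsilon,\Lambda)$-encoder for every realization of $g$.

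By (11), $1\le\#\mathcal E\cdot e^{-cH_-}$. Lemma 4 now gives (2). ∎

*Proof of (3).* Take $n=\lfloor\min\{c/\varepsilon,(D-3d)^{1/d}\}\rfloor\ge1$, and assign distinct standard basis vectors $e_a\in\mathbb R^{D-3d}$ to the cells. Apply Lemma 2 with

$$P_a(z)=(z,0),\qquad P_a\big(z+\tfrac25(1,\dots,1)\big)=(z,e_a)\qquad(z\in Q_1).$$

If $K\le n^d/2$, then for at least half of the cells the first layer of the encoder ignores the coordinate $e_a$. In those cells, corresponding points of the two pieces are at distance $s$ and have the same code. Their reconstruction errors sum to at least $s$.

The $L^1$ error, and hence the $L^p$ error, is then at least $5^{-d}s/2>\varepsilon$. Thus $K>n^d/2$, which gives (3). ∎

### 5.3 Proof of Corollary 1

The encoder and decoder each have Lipschitz constant at most $\exp(O(\log^2(1/\varepsilon)))$. Dividing the last layer of the encoder by this bound keeps it in its class. It becomes an $(\varepsilon,\Lambda)$-encoder with $\log\Lambda=O(\log^2(1/\varepsilon))$. Since $\theta=0$, inequality (2) gives $K\log^3(1/\varepsilon)=\Omega(\varepsilon^{-d})$. ∎

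## 6 Conclusion and Discussion

An encoder only has to keep distinct inputs apart. For uniform error and at most $2d$ latent coordinates, this takes about as many parameters as approximating the inverse parametrization. With more coordinates, random matrices can handle a range of fine scales, and (1) gives the exact saving.

**The remaining range:** We have not determined the size when $p<\infty$, $k<2d$ and $\Lambda>\sqrt D$. Appending zero outputs shows that the lower bound for $k=2d$ still applies, but we do not claim that it is sharp there.

**Training:** Like the approximation theorem in [1], Theorem 1 is an existence statement. It does not show that gradient descent finds these encoders.

**Regularity:** The input sets in Theorem 2 depend on $\varepsilon$ and oscillate at a fine scale, as the bi-Lipschitz model permits. Bounds on curvature, or bounds on the derivatives of the input functions that are uniform in the grid, define smaller classes for which the answer may be smaller.

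## References

1. H. Liu, B. Dahal, R. Lai, W. Liao. Generalization error guaranteed auto-encoder-based nonlinear model reduction for operator learning. arXiv:2401.10490.
2. T. Sauer, J. Yorke, M. Casdagli. Embedology. *J. Stat. Phys.* 65 (1991).
3. B. Hunt, V. Kaloshin. Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity* 12 (1999).
4. K. Barański, Y. Gutman, A. Śpiewak. Prediction of dynamical systems from time-delayed measurements with self-intersections. arXiv:2212.13509.
5. L. Pottier, L. Lesueur, A. Thorin. Partially linear autoencoders for manifold learning and dimensionality reduction. arXiv:2608.29867.
6. A. Cohen, R. DeVore, G. Petrova, P. Wojtaszczyk. Optimal stable nonlinear approximation. *Found. Comput. Math.* 22 (2022).
7. S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. arXiv:2105.12806.
8. M. Kvalheim, E. Sontag. Why should autoencoders work? arXiv:2310.02250.
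9. J. Matoušek. Bi-Lipschitz embeddings into low-dimensional Euclidean spaces. *Comment. Math. Univ. Carolin.* 31 (1990).
10. A. Naor, O. Neiman. Assouad's theorem with dimension independent of the snowflaking. *Rev. Mat. Iberoam.* 28 (2012).
11. N. Alon, J. Spencer. *The Probabilistic Method*, Chapter 5. Wiley.
12. P. Blagojević, F. Frick, G. Ziegler. Tverberg plus constraints. *Bull. Lond. Math. Soc.* 46 (2014); arXiv:1401.0690.
13. A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26 (2001).
14. N. Ailon, B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.* 39 (2009).
15. V. Klee. Some topological properties of convex sets. *Trans. Amer. Math. Soc.* 78 (1955).
16. G. Schechtman. A remark concerning the dependence on ε in Dvoretzky's theorem. *Lecture Notes in Math.* 1376 (1989).
17. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
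18. J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48 (2020).

## Appendix: Proofs of Lemmas

### A.1 Proof of Lemma 1

(a) We use a binary tree of planar norms, as in [13]. Pad the input to dimension $2^j\le2m$, with $j\ge1$. The function

$$(x_1,x_2)\mapsto\sum_{i=0}^{2j-1}\Big|x_1\cos\frac{\pi i}{2j}+x_2\sin\frac{\pi i}{2j}\Big|$$

is a norm whose unit ball is a regular $4j$-gon. A multiple of it therefore lies between $\cos(\pi/(4j))|x|$ and $|x|$. This multiple is 1-Lipschitz and has size $O(j)$.

Apply it to pairs of coordinates, and repeat for $j$ rounds. Each round is 1-Lipschitz and multiplies the Euclidean norm by a factor in $[\cos(\pi/(4j)),1]$. Since $\cos^j(\pi/(4j))\ge1-\pi^2/(32j)\ge1/2$, twice the final output has the required properties.

(b) This is a version of the fast Johnson–Lindenstrauss transform [14]. If $m\ge D$, use the inclusion. Otherwise pad to a power of two $\bar D\le2D$. Let $\mathsf O$ be a random sign change followed by the normalized Hadamard transform. It has depth $O(\log2D)$ and size $O(D\log2D)$.

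By Hoeffding's inequality, the signs can be fixed so that, for all $x\in Y-Y$ and all $i$,

$$(\mathsf Ox)_i^2\le C\log(2nD)\,|x|^2/\bar D.$$

Keep each coordinate independently with probability $q=m/(2\bar D)$, and multiply by $q^{-1/2}\le2\sqrt{D/m}$. This defines $S$.

For nonzero $x\in Y-Y$, the ratio $|Sx|^2/|x|^2$ has mean 1. It is a sum of independent nonnegative terms bounded by $C\log(2nD)/m$. By Chernoff's bound and the assumption on $m$, all these ratios lie in $[1/4,4]$ with probability greater than $1/2$. By Markov's inequality, at most $m$ coordinates are kept with probability at least $1/2$. Fix an outcome with both properties, and pad the output with zeros.

(c) Interpolate $w$ linearly on the Kuhn triangulation of mesh $1/n$, after clipping the argument to $[0,1]^d$. The $(n+1)^d$ nodal basis functions are rescaled translates of

$$\big(1+\min\{0,z_1,\dots,z_d\}-\max\{0,z_1,\dots,z_d\}\big)_+,$$

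which gives the size and depth. On each simplex, every partial derivative is a difference quotient of $w$, so the Lipschitz constant is at most $B\sqrt d$. The error bound follows because each simplex has diameter $\sqrt d/n$. ∎

### A.2 Proof of Lemma 2

Define $g_0(s(a+z))=s(a,P_a(z))$. Within a cell, this map is $b$-bi-Lipschitz. For points in distinct cells $a,a'$, divide all distances by $s|a-a'|$. The distance between the points then lies in $[2/(5\sqrt d),\,1+\sqrt d]$, and the distance between their images lies in $[1,\,1+2b]$. So $g_0$ is bi-Lipschitz, with a constant depending only on $b$ and $d$.

We extend it by Klee's device [15]. Let $\bar g:\mathbb R^d\to\mathbb R^{d+D'}$ and $\bar f:\mathbb R^{d+D'}\to\mathbb R^d$ be Kirszbraun extensions of $g_0$ and $g_0^{-1}$. Set

$$g(z)=\big(\bar g(z),\ z-\bar f(\bar g(z))\big).$$

This map is Lipschitz and has the Lipschitz left inverse $(x,y)\mapsto\bar f(x)+y$. It equals $(g_0,0)$ on the domain of $g_0$. Finally, it takes a value of norm at most $b$ in the cell $a=0$, so it is bounded on the cube in terms of $b$ and $d$. ∎

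### A.3 Proof of Lemma 3

The increment estimate follows Schechtman's argument [16]. For unit vectors $y,y'$, put $\xi=U(y+y')/2$ and $\xi'=U(y-y')/2$. Since $y+y'\perp y-y'$, the vector $\xi'$ is, conditionally on $\xi$, uniform on a sphere of radius $|y-y'|/2$ in a subspace of dimension at least $D'-1$.

The function $\xi'\mapsto h_i(\xi+\xi')-h_i(\xi-\xi')$ is odd and 2-Lipschitz. Concentration on the sphere [17, Theorem 5.1.4] shows that $h_i(Uy)-h_i(Uy')$ has sub-Gaussian norm at most $C|y-y'|/\sqrt{D'}$.

The set $V$ is covered by $(Ct/\varrho)^{k+4}$ balls of radius $\varrho\le t$. The tail form of Dudley's inequality [17, Theorem 8.1.6] therefore bounds the oscillation of $h_i\circ U$ on $V$ by

$$\frac C{\sqrt{D'}}\Big(\int_0^t\sqrt{(k+4)\log(Ct/\varrho)}\,d\varrho+tx'\Big)\le\frac{Ct(1+x')}{\sqrt{D'}},$$

except with probability $2e^{-x'^2}$. Take $x'=x+\sqrt{\log2k}$ and a union bound over $i$. ∎

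### A.4 Proof of Lemma 4

This is the standard argument; compare [18, Lemma 5]. After deleting unused neurons and padding with zeros, all hidden layers have width $K$. Put $w=K+D+k$. There are at most $L(2Lw^2+1)^K$ choices for the depth and the positions of the nonzero parameters.

By induction over the layers, changing each parameter by at most $\zeta'$ within $[-\kappa,\kappa]$ changes the output on $\{|x|\le B\}$ by at most $\zeta'B(C\kappa w)^{CL}$. Round the nonzero parameters to a grid fine enough to make this less than $\zeta/2$.

Distinct members of $\mathcal E$ have distinct roundings. The logarithm of the number of possible roundings is at most $CKL\log(\kappa KD/\zeta)$. ∎
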